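# When Is Optimization as Easy as Feasibility? Worst-Frontier Preferences in Compositional Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the formalism of Santhanam, Basu and Honavar (2011), a collection of components can be valued by the worst frontier of its values on each attribute. Collections are compared by a dominance relation, which is transitive when relative importance is an interval order. We work in this setting, with finite domains, and ask when a most preferred collection can be obtained from a solver that only finds feasible collections within a given set of components. We show that this is always possible exactly when every *intra-attribute* preference is also an interval order.

More generally, we associate with the preferences an integer $\gamma$, their *gap*, and measure the regret of a solution in dominance steps. For fixed preferences, a constant number of solver calls achieves regret at most $\gamma$. When the feasible collections are the simple source-to-sink paths of a directed graph, any better guarantee is NP-hard. On search trees whose feasible nodes are the leaves, the best output of the interleaving algorithm of Santhanam et al. has worst-case regret exactly $\max(\gamma-1,0)$.

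For one attribute, $\gamma+1$ is the least $t\ge1$ such that an interval order lies between the preference relation and its $t$-th power. For several attributes, we prove bounds that decide whether $\gamma$ is $0$, $1$ or larger. Finally, we show that exact optimization requires the solver to accept exactly one constraint of the form "use a component from this set" for each attribute that is not an interval order.

## 1. Introduction

Teams, routes and composite services are assembled from components under a functional requirement. A solver for the requirement is often available, and it knows nothing about the user's preferences. When a composition is as good as its worst component on a single totally ordered scale, the solver suffices: we withhold the components below a threshold, and raise the threshold until the solver fails (Edmonds & Fulkerson, 1970).

Santhanam, Basu and Honavar (2011) extended worst-component evaluation to several partially ordered attributes of unequal importance. Their algorithms either enumerate the feasible compositions or search a tree of partial compositions, and both can take exponential time. They also proved that enlarging a composition never produces one that dominates it. This suggests that withholding components should still suffice, but it does not.

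### 1.1 Illustrative Example

A project needs at least one of two junior engineers, $JH$ (hardware) and $JS$ (software). Two senior advisers, $SH$ and $SS$, may also join, but they cannot do the work. The manager prefers senior to junior expertise within a field, and does not compare the fields. A team is valued by its minimal members. One team dominates another if each minimal member of the second is beaten by a minimal member of the first.

Then $\{JS,SH\}$ dominates $\{JH\}$, and $\{JH,SS\}$ dominates $\{JS\}$. Hence every most preferred team has a member whom the project does not need. A manager who alternates between moving to a dominating team and dismissing the adviser goes around in a circle.

### 1.2 Problem Statement

We address three questions raised by this example.

- For which preferences is a feasibility solver enough to find a most preferred composition?
- For the other preferences, how close to a most preferred composition can we get?
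- What else must the solver be able to do for exact optimization?

### 1.3 Contributions

We assume finite domains, worst-frontier aggregation on every attribute, and interval-ordered relative importance.

1. We define the gap $\gamma$ of the preferences. It is exactly the regret that a feasibility solver can guarantee (Theorem 4). For directed paths and fixed preferences, it is also the best guarantee achievable in polynomial time, unless P = NP (Theorem 7).
2. We characterize the gap of one attribute (Theorem 1), and estimate it by forbidden suborders within a sharp factor of two (Theorem 2). We bound the gap of several attributes (Theorem 3). It is zero exactly when all intra-attribute preferences are interval orders.
3. We determine the worst-case regret of the best output of the interleaving algorithm over all search trees (Theorem 5). This gives a necessary and sufficient condition for its weak completeness.
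4. If $\kappa$ attributes are not interval orders, we find a most preferred composition with a linear number of solver calls, each carrying at most $\kappa$ inclusion constraints. Fewer constraints do not suffice (Theorems 6 and 8).

### 1.4 Related Work

The closest work is that of Santhanam et al. (2011), who prove that interleaving is weakly complete when dominance itself is an interval order. That hypothesis already fails for two equally important, totally ordered attributes with three values each. We are not aware of an earlier exact condition, or of a reduction to feasibility for their formalism.

On the order-theoretic side, Dujmović, Joret and Wood (2012, Theorem 3.1) show that an order of width $w$ without two incomparable $k$-element chains extends an interval order of width at most $(2k-3)w$. Our Proposition 5 adapts their argument. Theorems 1 and 2 strengthen their conclusion, and show that $2k-3$ is optimal in the stronger statement. Section 6.3 discusses further connections.

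### 1.5 Organization

Section 2 recalls the formalism, and Section 3 studies the gap. Section 4 presents the algorithms, whose proofs are in Appendix A. Section 5 proves the complexity results, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Orders

For a strict partial order $\succ$, we write $a\succ^t b$ if there is a chain $a=a_0\succ\dots\succ a_t=b$ of $t$ *steps*. Thus $\succ^0$ is equality. Two chains are *separated* if they are disjoint and no element of one is comparable to an element of the other.

A finite order is an *interval order* if there are numbers $l(a)\le r(a)$ such that $a\succ b\Leftrightarrow l(a)>r(b)$. Equivalently, it has no two separated chains of one step each (Fishburn, 1970).

### 2.2 Preferences over Compositions

A *profile* consists of attributes $1,\dots,m$, a strict partial order $\succ_i$ on a finite nonempty domain $D_i$ for each attribute, and an interval order $\rhd$ on the attributes. If $i\rhd k$, we say that $k$ is *below* $i$.

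A *frontier* is a nonempty antichain of a domain. A *valuation* $U$ assigns a frontier $U(i)$ to each attribute. It is *simple* if all its frontiers are singletons. A *selection* of $U$ is a simple valuation that picks one value from each $U(i)$.

Each component has a simple valuation. A *composition* $\mathcal C$ is a nonempty set of components, and $V_{\mathcal C}(i)$ is the set of minimal elements among their values on attribute $i$. A *system* is a finite repository $R$ of components together with a nonempty family of *feasible* compositions.

**Definition 1** (Dominance; Santhanam et al., 2011). *For frontiers, $A\succ'_iB$ if every $b\in B$ has some $a\in A$ with $a\succ_i b$. We write $A\succeq'_iB$ if $A=B$ or $A\succ'_iB$. For valuations, $U\succ_dV$ if there is an attribute $i$, the* witness, *such that $U(i)\succ'_iV(i)$, and $U(k)\succeq'_kV(k)$ for every $k$ that is not below $i$.*

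Since $\rhd$ is an interval order, $\succ_d$ is a strict partial order (Santhanam et al., 2011, Theorem 1).

**Definition 2** (Regret). *The* regret *of a feasible composition $\mathcal F$ is the largest $t\ge0$ such that $V_{\mathcal C}\succ_d^tV_{\mathcal F}$ for some feasible $\mathcal C$. The intermediate valuations need not be feasible.*

Regret zero means that $\mathcal F$ is most preferred, i.e., non-dominated. On one totally ordered scale, regret is the number of grades by which $\mathcal F$ misses the optimum.

### 2.3 Extensions

For frontiers, write $A\sqsupseteq Z$ if every value in $A$ is equal or preferred to some value in $Z$. For valuations, we require this on every attribute. This transitive relation, often called the Smyth order, describes the effect of adding components.

**Proposition 1.**

*(a) $V_{\mathcal C}\sqsupseteq U$ if and only if $V_W\sqsupseteq U$ for every component $W\in\mathcal C$. In particular, $\mathcal B\subseteq\mathcal C$ implies $V_{\mathcal B}\sqsupseteq V_{\mathcal C}$. Also, $V_{\mathcal B}\sqsupseteq V_{\mathcal C}$ implies $V_{\mathcal B\cup\mathcal C}=V_{\mathcal C}$.*

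*(b) If $A\sqsupseteq Z$, then no value in $Z$ is preferred to a value in $A$.*

*(c) If $Z\,(\succ'_i)^t A$, then every $b\in A$ has some $c\in Z$ with $c\succ_i^tb$.*

*Proof.* Part (a) holds because every value in a finite set is equal or preferred to a minimal one. A violation of (b) would make two values of $Z$ comparable. Part (c) follows by applying Definition 1 $t$ times. □

A *kit* for $U$ is a composition whose set of values on each attribute $i$ is exactly $U(i)$. We can build a kit from fresh components, starting with any selection of $U$.

## 3. The Gap of a Profile

The manager in Section 1.1 gained one dominance step on each move around the circle. We now measure how large this gain can be.

**Definition 3** (Rounds, Cycles and Gap). *A* round *of length $t\ge1$ from $U$ to $U'$ is a sequence of valuations*
$$U\sqsupseteq Y_0\succ_dY_1\succ_d\dots\succ_dY_t=U'.$$
*Its* top *is $Y_0$. A $t$-*cycle *is a closed sequence of rounds, each of length at least $t$. The* gap *$\gamma$ is the largest $t$ for which a $t$-cycle exists, or $0$ if there is no cycle.*

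We index the rounds of a cycle cyclically. Round $j$ starts at $U_j$, has top $Z_j$, and ends at $U_{j+1}$.

### 3.1 Basic Properties

**Proposition 2** (Monotone Utility). *There is an integer-valued function $u$ on valuations such that $U\sqsupseteq V$ implies $u(U)\ge u(V)$, and $U\succ_d^{\gamma+1}V$ implies $u(U)>u(V)$.*

*Proof.* Let $u(U)$ be the largest number of consecutive rounds of length $\gamma+1$ starting at $U$. It is finite because there is no $(\gamma+1)$-cycle. If $U\sqsupseteq V$, any round from $V$ can start from $U$ instead. If $U\succ_d^{\gamma+1}V$, there is a round of length $\gamma+1$ from $U$ to $V$. □

**Proposition 3** (Simple Starting Points). *If there is a $t$-cycle, there is one in which every $U_j$ is simple.*

*Proof.* Take a round $U\sqsupseteq Y_0\succ_d\dots\succ_dY_\ell=U'$ and a selection $(b_i)$ of $U$. We construct a round of the same length from this selection to a selection of $U'$.

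For each attribute $i$, let $e$ be the least index with $Y_e(i)=\dots=Y_\ell(i)$. Choose $b'_i\in U'(i)$. If $e=0$, choose it with $b_i\succeq_i b'_i$, which is possible because $U(i)\sqsupseteq Y_0(i)$. Replace $Y_e(i),\dots,Y_\ell(i)$ by $\{b'_i\}$.

Every equality and every strict preference between consecutive frontiers survives, so every step is still a dominance. Moreover, $\{b_i\}\sqsupseteq Y_0(i)$ holds after the replacement. Repeating this construction around the cycle, we eventually revisit a simple valuation. □

### 3.2 One Attribute

In this subsection we fix one ordered domain $(D,\succ)$. Its cycles can be described without frontiers.

**Definition 4** (Zigzag). *A* zigzag *with lengths $d_1,\dots,d_L\ge1$ is a cyclic sequence of pairs of values $(b_j,c_j)$ such that $c_j\not\succ b_j$ and $c_j\succ^{d_j}b_{j+1}$.*

A zigzag necessarily has $L\ge2$. Two separated chains with $p\geq1$ and $q\geq1$ steps give a zigzag with lengths $p,q$.

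**Proposition 4.** *Every zigzag gives a cyclic sequence of frontiers*
$$A_j\sqsupseteq Z_j\,(\succ')^{d_j}A_{j+1}.\tag{1}$$
*Conversely, if (1) holds with integers $d_j\ge0$ that are not all zero, then the positive $d_j$ are the lengths of a zigzag.*

*Proof.* Given a zigzag, let $A_j=\{b_j\}$, and let $Z_j$ consist of the minimal elements of $\{b_j,c_j\}$. Then $c_j\in Z_j$, which gives (1).

Conversely, remove the terms with $d_j=0$ using the transitivity of $\sqsupseteq$. Choose any $b_j\in A_j$. Proposition 1(c) gives $c_j\in Z_j$ with $c_j\succ^{d_j}b_{j+1}$, and Proposition 1(b) gives $c_j\not\succ b_j$. □

**Theorem 1** (Gap of One Attribute). *For a profile with one attribute and any $t\ge1$, we have $\gamma<t$ if and only if there is an interval order $\gg$ on $D$ with*
$$\succ^t\ \subseteq\ \gg\ \subseteq\ \succ.$$
*The gap can be computed in time polynomial in $|D|$.*

*Proof.* Draw an arc $b\to b'$ whenever some $c$ satisfies $c\not\succ b$ and $c\succ^tb'$. By Proposition 4, $\gamma<t$ exactly when this graph is acyclic, which can be tested in polynomial time.

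If $\gg$ exists and has endpoints $l,r$, then every arc satisfies $r(b)\ge l(c)>r(b')$. Hence the graph is acyclic.

Conversely, suppose that the graph is acyclic. Let $r(b)$ be the length of a longest path from $b$, and put
$$l(c)=\max\big(\{0\}\cup\{1+r(b'):c\succ^tb'\}\big).$$
If $c\not\succ b$, then $l(c)\le r(b)$. Taking $b=c$ shows that $l,r$ define an interval order, and the general case shows that this order is contained in $\succ$. It contains $\succ^t$ by the definition of $l$. □

We next relate the gap to separated chains. When they are absent, consecutive terms of a zigzag can be merged.

**Proposition 5** (Merging). *Let $p,q\ge1$, and suppose that $D$ has no separated chains with $p$ and $q$ steps. If a zigzag has $d_j\ge p$ and $d_{j+1}\ge q$, then these two terms can be replaced by one of length $d_j+d_{j+1}-p-q+1$.*

*Proof.* Let $x$ be $p$ steps above $b_{j+1}$ on the chain from $c_j$. Let $y$ be $q$ steps below $c_{j+1}$ on the chain to $b_{j+2}$. The subchains from $x$ to $b_{j+1}$ and from $c_{j+1}$ to $y$ are not separated.

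No element of the second subchain is preferred to an element of the first, since $c_{j+1}\not\succ b_{j+1}$. Hence $x\succeq y$. Equality would give $c_{j+1}\succ y=x\succ b_{j+1}$, so $x\succ y$. We obtain a chain of the stated length from $c_j$ to $b_{j+2}$, and can delete the pair $(b_{j+1},c_{j+1})$. □

**Theorem 2** (Forbidden Suborders). *Let $\sigma$ be the largest $s\ge1$ such that $D$ has two separated chains of $s$ steps each, or $0$ if there is none. The gap of this attribute satisfies $\sigma\le\gamma\le2\sigma$. Both bounds are attained for every $\sigma$.*

*Proof.* The lower bound comes from a zigzag with two terms. For the upper bound, suppose that a zigzag has all lengths at least $2\sigma+1$. Merging with $p=q=\sigma+1$ preserves this property. Repeated merging leaves a zigzag with one term, which is impossible.

For $s\ge1$, a domain consisting of two separated chains of $s$ steps has $\gamma=\sigma=s$. For the other extreme, let $L\ge2s+1$. Define an order $P_{s,L}$ on $\mathbb Z_L\times\{-s,\dots,s\}$ by the following relations only:

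- $(j,p)\succ(j,p')$ if $p>p'$;
- $(j,p)\succ(j+e,p')$ if $1\le e\le L-2$, $\ p>0>p'$, and $p-p'\ge1+\min(e,s)$.

A relation of the second kind goes from a positive to a negative level, so a descending sequence uses at most one. Transitivity follows. The values $c_j=(j,s)$ and $b_j=(j-1,-s)$ form a zigzag with all lengths $2s$. It remains to show that no two chains of $s+1$ steps are separated, since then $2s\le\gamma\le2\sigma\le2s$.

Let such a chain run from $(j,p)$ to $(j+e,p')$, where $0\le e\le L-2$. Then
$$2s\ge p-p'\ge s+1+\min(e,s).$$
Hence $e\le s-1$ and $p>0>p'$. If a second such chain runs from $(k,q)$ to $(k+f,q')$, then
$$(p-q')+(q-p')\ge2s+2+e+f.\tag{2}$$

By symmetry, assume that $p-q'\ge s+1$. Then $(j,p)\succ(k+f,q')$, unless $k+f=j-1$ in $\mathbb Z_L$. In that case $j+e=k+(e+f+1)$, where $1\le e+f+1\le L-2$. Since $p-q'\le2s$, inequality (2) gives $q-p'\ge e+f+2$. Therefore $(k,q)\succ(j+e,p')$. In both cases the chains are not separated. □

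**Remark.** Suppose that an order of width $w$ has no two separated $k$-element chains, where $k\ge2$. By Theorems 1 and 2, it extends an interval order that retains *every* comparison spanning $2k-3$ steps. An antichain of this interval order meets each chain of a Dilworth partition in at most $2k-3$ elements. This recovers the bound $(2k-3)w$ of Dujmović et al. (2012).

With several attributes, a long descent on one attribute can compensate for a short descent on another. We therefore also need the average length of a zigzag. If $D$ is not an interval order, let $\mu\ge2$ be the largest value of $p+q$ over separated chains with $p,q\ge1$ steps.

**Proposition 6.** *The average length in any zigzag is less than $\mu$.*

*Proof.* Otherwise, take a zigzag with $\sum_j(d_j-\mu)\ge0$ and as few terms as possible. Some consecutive lengths satisfy $d_j+d_{j+1}\ge2\mu\ge\mu+1$. Choose $1\le p\le d_j$ and $1\le q\le d_{j+1}$ with $p+q=\mu+1$. Merging gives one term of length $d_j+d_{j+1}-\mu$. This preserves $\sum_j(d_j-\mu)$, contradicting minimality. □

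### 3.3 Several Attributes

Let $N$ be the set of attributes whose preferences are not interval orders. Let $M$ consist of the members of $N$ that are below no other member of $N$. Write $\gamma_i$ and $\mu_i$ for the parameters of attribute $i$ alone. By Theorem 1, $\gamma_i\ge1$ exactly when $i\in N$.

Let $h_i$ be the number of steps in a longest chain of $D_i$. Define weights recursively by
$$w_i=1+\sum_{k:\,i\rhd k}h_kw_k.$$
Fix a longest chain in each domain. An attribute is *high*, or *low*, if its frontier consists of the first, or last, value of this chain.

**Proposition 7.** *Suppose that $U$ and $V$ differ only on attribute $i$, that $U(i)\succ'_iV(i)$, and that all attributes below $i$ are low. Then $U\succ_d^{w_i}V$.*

*Proof.* We use induction on the number of attributes below $i$. In the first step, change attribute $i$ and make all attributes below it high. This step has witness $i$. Then move those attributes down their chains, taking less important attributes first. When attribute $k$ moves, all attributes below it are already low. By induction, each of its $h_k$ moves can be made in $w_k$ steps. The total is $w_i$. □

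**Theorem 3** (Gap of a Profile). *If $N=\emptyset$, then $\gamma=0$. Otherwise, put $\Lambda=\sum_{i\in M}\mu_iw_i$ and $\Lambda^*=\max_{i\in M}\mu_iw_i$. Then*
$$\max\Big\{\sum_{i\in M}\gamma_iw_i,\ \frac{\Lambda-\Lambda^*}{2}\Big\}\ \le\ \gamma\ \le\ \frac32\Lambda.$$
*If $M=\{i\}$, then moreover $\gamma<(\gamma_i+1)w_i$.*

For the lower bounds, we run one zigzag on each attribute of $M$. For the upper bounds, we count the witnesses along a cycle.

*Proof.* *Lower bounds.* Choose a zigzag for each $i\in M$, and repeat the zigzags until they have the same number of terms. Let their lengths be $d_{ij}$. Make all attributes outside $M$ low. In round $j$, perform the extensions in (1) on all attributes of $M$, and then perform the descents one at a time. No member of $M$ is below another, so Proposition 7 gives a round of length $\sum_{i\in M}d_{ij}w_i$.

Zigzags with all lengths at least $\gamma_i$ give the first lower bound. For the second, take two-term zigzags whose lengths sum to $\mu_i$. Add them one at a time, placing the longer term in the currently shorter round. The lengths of the two rounds sum to $\Lambda$ and differ by at most $\Lambda^*$.

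*Upper bounds.* Take any cycle and fix a witness for each step. Call an attribute *active* if it is one of these witnesses.

Suppose that $i$ is below no active attribute. At every step, its frontier either stays equal or descends under $\succ'_i$. Let $d_{ij}$ be its number of descents in round $j$. By Proposition 4, the positive $d_{ij}$, if any, are the lengths of a zigzag.

In particular, every $\rhd$-maximal active attribute belongs to $N$. Hence there is no cycle if $N=\emptyset$. Otherwise, let $Q$ be the set of attributes below some member of $M$. All active attributes lie in $M\cup Q$. Consequently, the preceding paragraph applies to every $i\in M$.

Fix round $j$, and let $n_i$ count its steps with witness $i$. For $k\in Q$, the steps whose witness is more important than $k$ cut the round into stretches. Within each stretch, attribute $k$ only stays equal or descends. By Proposition 1(c),
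$$n_k\le h_k\Big(1+\sum_{i\rhd k}n_i\Big).$$
The definition of the weights now gives
$$\sum_in_iw_i=\sum_in_i+\sum_{k\in Q}h_kw_k\sum_{i\rhd k}n_i\ \ge\ \sum_in_i+\sum_{k\in Q}w_k(n_k-h_k).$$
Cancelling the terms $n_kw_k$ for $k\in Q$, we can bound the length of round $j$:
$$\sum_in_i\ \le\ \sum_{i\in M}n_iw_i+\sum_{k\in Q}h_kw_k\ \le\ \sum_{i\in M}\big((d_{ij}+1)w_i-1\big).\tag{3}$$

Average (3) over the rounds and apply Proposition 6. Some round has length at most $\sum_{i\in M}(\mu_i+1)w_i\le\frac32\Lambda$. If $M=\{i\}$, some round has $d_{ij}\le\gamma_i$, and (3) gives the last assertion. □

**Corollary 1** (Small Gaps).

*(a) $\gamma=0$ if and only if every $\succ_i$ is an interval order.*

*(b) $\gamma=1$ if and only if exactly one $\succ_i$ is not an interval order, every attribute below $i$ has an empty preference relation, and some interval order lies between $\succ_i^2$ and $\succ_i$.*

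*Proof.* The first lower bound of Theorem 3 is positive when $N\ne\emptyset$, which proves (a). It also shows that $\gamma=1$ forces $M=\{i\}$ and $\gamma_i=w_i=1$. The last assertion of Theorem 3 gives the converse. Finally, $w_i=1$ means that $h_k=0$ for all $k$ below $i$, and then $N=M$. Theorem 1 translates the condition $\gamma_i=1$. □

***Example.*** Rank $m$ attributes totally by importance. Give one of them the preference of Section 1.1, and give each of the others two ordered values. If the exceptional attribute is last, then $\gamma=1$. If it is first, then $2^{m-1}\le\gamma<2^m$. ◇

## 4. Algorithms for Computing Preferred Compositions

### 4.1 Using a Feasibility Solver

A *plain call* to the solver specifies a set $S\subseteq R$. The solver returns some feasible composition contained in $S$, or reports that there is none. A feasible composition is *irredundant* if none of its proper subsets is feasible.

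**Algorithm 1** WithholdAndCompose

1. List the valuations $U$ in order of decreasing $u(U)$, with $u$ as in Proposition 2.
2. For each $U$ in turn, call the solver on $\{W\in R:V_W\sqsupseteq U\}$.
3. Return the first composition found.

The number of calls is bounded in terms of the profile alone.

**Theorem 4** (Regret with Plain Calls). *The output of Algorithm 1, and every feasible subset of it, has regret at most $\gamma$. Conversely, every profile has a system in which all irredundant compositions have regret at least $\gamma$ (see Appendix A for a proof).*

A solver may always answer with an irredundant composition. Hence no procedure that outputs the answer to a plain call has a better guarantee, however many calls it makes. By Corollary 1(a), plain calls suffice for exact optimization in all systems precisely when every $\succ_i$ is an interval order.

### 4.2 Interleaving

A *search tree* is a finite tree whose root is the empty set and in which each child adds one component to its parent. Every feasible composition occurs in the tree, and every leaf is feasible. The tree is *terminal* if only its leaves are feasible. The experiments of Santhanam et al. (2011) also place feasible compositions only at leaves.

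Their algorithm InterleaveCompose maintains a list of nodes, starting with the root. It repeatedly selects the nodes that are non-dominated within the list. If all of them are feasible, it returns them. Otherwise, it replaces the infeasible selected nodes by their children. It is *weakly complete* if it always returns at least one most preferred composition.

**Theorem 5** (Regret of Interleaving). *Fix a profile, and consider the least regret among the compositions returned by InterleaveCompose. Its maximum over all systems and terminal search trees is $\max(\gamma-1,0)$. Its maximum over all systems and all search trees is $\gamma$ (see Appendix A for a proof).*

**Corollary 2** (Weak Completeness). *InterleaveCompose is weakly complete on all terminal search trees if and only if the profile satisfies the condition in Corollary 1(a) or 1(b). It is weakly complete on all search trees if and only if the profile satisfies the condition in Corollary 1(a).*

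In the worst case, therefore, interleaving gains at most one dominance step over Algorithm 1.

**Remark.** Even for one attribute, no finite list of forbidden induced suborders describes weak completeness on terminal trees. For each $L\ge3$, the order $P_{1,L}$ has gap $2$. Its only two-step chains are its $L$ columns, and a zigzag with all lengths $2$ must use every column. Deleting any value therefore lowers the gap to at most $1$.

### 4.3 Exact Optimization with Inclusion Constraints

A *$k$-constrained call* specifies $S\subseteq R$ and at most $k$ further subsets of $R$. It asks for a feasible composition within $S$ that meets each of these subsets. Put $\kappa=|N|$.

For $i\notin N$, fix an interval representation of $\succ_i$ with right endpoints $r_i$. For $i\in N$, number the values of $D_i$ injectively, giving larger numbers to preferred values.

**Algorithm 2** ConstrainAndCompose

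1. Start with $S=R$ and no inclusion constraints.
2. Process the attributes in an order that puts more important attributes first.
   - If $i\notin N$, find by binary search the largest endpoint $\rho$ for which the call still succeeds after removing the components with $r_i<\rho$. Remove them.
   - If $i\in N$, try the values $a\in D_i$ in decreasing numerical order. For each, tentatively remove the components whose value is worse than $a$, and require a component with value $a$. Keep the first change for which the call succeeds.
3. Return the answer to a call with the final constraints.

**Theorem 6** (Exact Optimization). *Algorithm 2 returns a most preferred composition. It makes at most*
$$1+\sum_{i\notin N}\lceil\log_2|D_i|\rceil+\sum_{i\in N}|D_i|$$
*calls, each of which is $\kappa$-constrained (see Appendix A for a proof).*

If supersets of feasible compositions are feasible, a constrained call amounts to testing $S$ itself. With a polynomial feasibility test, Algorithm 2 then runs in polynomial time even when the profile is part of the input.

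## 5. Complexity

### 5.1 Directed Paths

The limit in Theorem 4 persists when an algorithm can inspect the whole system. In a *path system*, the components are the arcs of a directed graph, and the feasible compositions are the simple paths from a source to a sink.

**Theorem 7** (Threshold for Path Systems). *Fix a profile. In a path system, a path of regret at most $\gamma$ can be found in linear time. If $\gamma\ge1$, finding a path of regret less than $\gamma$ is NP-hard. Hence, unless P = NP, a most preferred path can be found in polynomial time if and only if every $\succ_i$ is an interval order.*

*Proof.* A plain call is a graph search, so the first assertion follows from Theorem 4.

For hardness, we use the following NP-complete problem (Fortune, Hopcroft, & Wyllie, 1980). Given a directed graph $G$ and distinct vertices $v_1,\dots,v_4$, decide whether there are vertex-disjoint paths from $v_1$ to $v_2$ and from $v_3$ to $v_4$.

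Fix a $\gamma$-cycle, and create a new source and a new sink. For each round $j$, take a copy of $G$ and add:

- a fresh path from the source to $v_1$, whose arcs form a kit for $U_j$;
- a fresh path from $v_2$ to $v_3$, the *bridge*, whose arcs form a kit for $Z_j$;
- an arc from $v_4$ to the sink.

Give the last arc, and all original arcs of the copy, a fixed selection of $U_j$.

A feasible path passes through one copy. By Proposition 1(a), its valuation is $Z_j$ if it uses the bridge, and $U_j$ otherwise. A feasible path through a bridge exists exactly when $G$ has the required disjoint paths.

In that case every $Z_j$ is attained. Since $Z_{j-1}\succ_d^\gamma U_j$, every path that avoids the bridges has regret at least $\gamma$. Thus a path of smaller regret uses a bridge if and only if the instance is positive. If there is no source-to-sink path at all, the instance is negative. □

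### 5.2 Necessity of the Inclusion Constraints

Theorem 6 reduces optimization to $\kappa$-constrained feasibility. There is also a reduction in the other direction.

**Theorem 8.** *Fix a profile with $\kappa\ge1$.*

*(a) A $\kappa$-constrained call on any system reduces to finding one most preferred composition in $2^\kappa$ disjoint, revalued copies of that system, each with one additional mandatory component.*

*(b) There is a system in which all $(\kappa-1)$-constrained calls can be answered without ever returning a most preferred composition.*

*Proof.* (a) Restrict the repository to $S$. If no feasible composition remains, the answer is negative. Otherwise, index the sets to be met as $H_i$, $i\in N$, padding with $S$ if necessary. For each $i\in N$, choose separated chains $a_i^0\succ_ib_i^0$ and $a_i^1\succ_ib_i^1$.

For each $\tau\in\{0,1\}^N$, make a copy of the system, and add a new component $W_\tau$ to all its feasible compositions. On attribute $i\in N$, give the copies of members of $H_i$ the value $a_i^{1-\tau_i}$. Give all other components of the copy, including $W_\tau$, the value $b_i^{\tau_i}$. Keep the attributes outside $N$ constant.

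The copy of a composition $\mathcal C$ has frontier $\{b_i^{\tau_i},a_i^{1-\tau_i}\}$ if $\mathcal C$ meets $H_i$, and $\{b_i^{\tau_i}\}$ otherwise. Suppose that a feasible $\mathcal C^*$ meets every $H_i$, whereas $\mathcal C$ does not. Obtain $\tau'$ by flipping $\tau$ exactly where $\mathcal C$ misses $H_i$. The $\tau'$-copy of $\mathcal C^*$ is strictly preferred to the $\tau$-copy of $\mathcal C$ on the flipped attributes, and has the same frontiers elsewhere. It therefore dominates that copy. Hence, if the call can succeed, every most preferred composition supplies an answer.

(b) Apply this construction to a repository with one mandatory component and $\kappa$ optional components. Let the $H_i$ be the singletons of the optional components. Every most preferred composition of the new system contains an entire copy. An answer to a $(\kappa-1)$-constrained call can always be reduced to its mandatory components and at most $\kappa-1$ optional ones. □

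## 6. Summary and Discussion

### 6.1 Summary

Santhanam et al. (2011) showed that interval orders on the *attributes* characterize the transitivity of dominance. We have shown that interval orders on the *values* characterize when optimization reduces to plain feasibility calls. Table 1 collects the guarantees for general profiles.

| Method | Exact worst-case regret | Result |
|---|---|---|
| Best irredundant composition | $\gamma$ | Theorem 4 |
| Plain calls | $\gamma$ | Theorem 4 |
| Polynomial time on path systems, if P ≠ NP | $\gamma$ | Theorem 7 |
| Best output of interleaving, all trees | $\gamma$ | Theorem 5 |
| Best output of interleaving, terminal trees | $\max(\gamma-1,0)$ | Theorem 5 |
| $\kappa$-constrained calls | $0$ | Theorem 6 |

Table 1: Guarantees for a fixed profile.

### 6.2 Discussion

*Other aggregation functions.* The regret bounds of Theorems 4 and 7 use only two properties: valuations form a finite semilattice generated by those of the components, and dominance is a strict partial order. They therefore also hold for best frontiers and for other comparisons of frontiers, with the gap defined as in Definition 3. They do not cover summation.

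*What remains open.* Theorem 3 determines the gap within a constant factor when $|M|=1$ or $\Lambda^*\le\Lambda/2$. We do not have such an estimate when one of several attributes contributes nearly all of $\Lambda$. Also, the number of calls made by Algorithm 1 can be exponential in the size of the profile. We do not know whether polynomially many plain calls always achieve regret $\gamma$.

### 6.3 Related Work

*Constrained optimization.* For TCP-nets, the first solution found by the search of Brafman, Domshlak and Shimony (2006) is non-dominated. Algorithm 2 uses a similar lexicographic principle. Guns, Stuckey and Tack (2018) optimize over general dominance relations by passing dominance nogoods to a constraint solver. Our results identify how little such a solver must accept for worst frontiers. Perny and Spanjaard (2005) study preferred paths and trees under an independence axiom, whereas the comparisons considered here need not survive the addition of common components.

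*Cycles.* The cycles of Definition 3 resemble the dispute wheels of Griffin, Shepherd and Wilfong (2002), whose absence guarantees stable routing. Gimbel and Trenk (1998) use forcing cycles to measure the distance of an order from a weak order, and zigzags play a similar role for interval orders. Deriving endpoints from an acyclic relation, as in Theorem 1, is a standard technique in the theory of biorders (see Doignon, Ducamp, & Falmagne, 1984).

## Appendix A. Proofs of the Theorems in Section 4

**Proof of Theorem 4.** Suppose that the first successful call is for $U$, and that it returns $\mathcal F$. By Proposition 1(a), $V_{\mathcal F}\sqsupseteq U$, so $u(V_{\mathcal F})\ge u(U)$. For every feasible $\mathcal C$, the call for $V_{\mathcal C}$ would succeed, so $u(V_{\mathcal C})\le u(U)$. Hence $\mathcal F$ maximizes $u$ among the feasible compositions. By Propositions 1(a) and 2, so does each feasible subset of $\mathcal F$, and every maximizer has regret at most $\gamma$.

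The converse is trivial if $\gamma=0$. Otherwise, take a $\gamma$-cycle and pairwise disjoint kits $\mathcal K_j$ for $U_j$ and $\mathcal K'_j$ for $Z_j$. Let the feasible compositions be the $\mathcal K_j$ and the $\mathcal K_j\cup\mathcal K'_j$. The latter have valuations $Z_j$, and only the former are irredundant. Since $Z_{j-1}\succ_d^\gamma U_j$, each $\mathcal K_j$ has regret at least $\gamma$. □

**Proof of Theorem 5.** *Upper bounds.* Let $\theta$ be the output, which is nonempty. Suppose that all its members have regret at least $t\ge1$. For $\mathcal F\in\theta$, choose a feasible $\mathcal C$ with $V_{\mathcal C}\succ_d^tV_{\mathcal F}$.

Only infeasible nodes are ever replaced. Hence $\mathcal C$ equals or descends from a node $\mathcal B$ of the final list. By transitivity, some $\mathcal E\in\theta$ equals or dominates $\mathcal B$. Thus
$$V_{\mathcal E}\succeq_dV_{\mathcal B}\sqsupseteq V_{\mathcal C}\succ_d^tV_{\mathcal F}.$$
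Iterating the map $\mathcal F\mapsto\mathcal E$ produces a closed sequence of these relations. Cutting it at the valuations $V_{\mathcal B}$ gives a $t$-cycle. Therefore $t\le\gamma$.

In a terminal tree, $\mathcal E=\mathcal B$ would force $\mathcal B=\mathcal C$. A member of the list would then dominate $\mathcal F$, which is impossible. So every round has an additional step, and $t+1\le\gamma$.

*Lower bounds.* Suppose that $\gamma\ge1$. By Proposition 3, there is a $\gamma$-cycle in which every $U_j$ is simple. For each $j$, attach a branch to the root, using fresh components. Its first node $\mathcal B_j$ is one component with valuation $U_j$. The remaining nodes add a kit for $Z_j$ and end at a feasible leaf.

If we also declare the $\mathcal B_j$ feasible, the algorithm returns only nodes $\mathcal B_j$. Each has regret at least $\gamma$. This proves the lower bound for general trees.

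For terminal trees, we may assume that $\gamma\ge2$. Leave the $\mathcal B_j$ infeasible. Let $E_j$ be the penultimate valuation of the round ending at $U_j$, so that
$$Z_{j-1}\succ_d^{\gamma-1}E_j\succ_dU_j.$$
Attach a further branch that builds a kit for $E_j$ and ends at a feasible leaf. Choose its first component as follows: on each attribute with $E_j(i)\succ'_iU_j(i)$, it takes a value of $E_j(i)$ that is preferred to the single value of $U_j(i)$.

Every node of this branch dominates $\mathcal B_j$. Indeed, its frontiers are subsets of those of $E_j$ that contain the chosen values. They also equal those of $U_j$ wherever $E_j(i)=U_j(i)$, because $U_j$ is simple.

After the root is expanded, the list always contains one node of each branch. Hence no $\mathcal B_j$ is ever selected. Every output has some valuation $E_j$, and so has regret at least $\gamma-1$. □

**Proof of Theorem 6.** For $i\in N$, let $u_i(A)$ be the largest number of a value in the frontier $A$. For $i\notin N$, let $u_i(A)=\min_{a\in A}r_i(a)$.

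In both cases, $A\succ'_iB$ implies $u_i(A)>u_i(B)$. This is immediate for $i\in N$. For $i\notin N$, let $l_i$ give the left endpoints, and choose $a\in A$ and $b\in B$ with $a\succ_ib$. Every $a'\in A$ satisfies $a\not\succ_ia'$, so $r_i(a')\ge l_i(a)>r_i(b)\ge u_i(B)$.

An attribute processed before a witness is not below that witness. Dominance therefore strictly increases the vector of scores $u_i$, ordered lexicographically in the processing order. It suffices to show that the constraints always describe exactly the feasible compositions that maximize the scores processed so far.

We use induction on the attributes. For $i\notin N$, the minimum of $r_i$ over a composition is attained on its frontier. Hence the removal in step 2 expresses exactly the condition $u_i\ge\rho$, and the largest successful $\rho$ is the maximum score. For $i\in N$, the change made for $a$ expresses exactly that $a$ belongs to the frontier. The first successful value therefore selects exactly the remaining compositions with maximum score.

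Each binary search has at most $|D_i|$ thresholds, of which the lowest is known to succeed. Each attribute in $N$ needs at most $|D_i|$ calls and adds one inclusion constraint. The stated bounds follow. □
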